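# Stratified Density Propagation and the Complexity of the Cumulative Density of States on Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

The cumulative density of states of a graphical model counts the configurations with energy at most a threshold $t$. We ask how fast it can be approximated within a factor $1\pm\varepsilon$, without perturbing the threshold, for models with $n$ factors, arbitrary real energies, and fixed treewidth and domain size. We give a randomized form of Density Propagation that handles all thresholds at once in time $\tilde O(n^2\varepsilon^{-4/3})$. For a single threshold it takes time $\tilde O(n\varepsilon^{-2})$ on chains whose pairwise terms vary by $O((t-E_0)/n)$, where $E_0$ is the minimum energy and the unary terms are unrestricted. In particular, #Knapsack has a near-linear-time randomized approximation scheme, improving on $\tilde O(n^{1.5}\varepsilon^{-2})$. For integer energies, we show that the general problem has a truly subquadratic algorithm if and only if min-plus convolution does. This already holds for three-state chains whose pairwise terms exceed the bound above by a logarithmic factor.

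## 1 Introduction

The density of states records how many configurations of a model have each energy, and so determines the partition function at every temperature. Ermon, Gomes, Sabharwal and Selman [1] showed that on a tree it can be computed by Density Propagation (DP), a generalization of Sum-Product and Max-Product in which messages are distributions. Those two algorithms take linear time, whereas a DP message can have exponentially many atoms. Energy bins, proposed in [1], reduce this size. However, their number grows with the energy range, and moving energies can change the count below a threshold by an exponential factor. We study what a relative approximation of that count costs.

The question was unsettled even for independent binary variables, where it is #Knapsack. Dyer [2] gave a randomized scheme with time $\tilde O(n^{2.5}+n^2\varepsilon^{-2})$. Deterministic schemes followed, with times $\tilde O(n^3\varepsilon^{-1})$ [3] and $\tilde O(n^{2.5}\varepsilon^{-1.5})$ [4]. The fastest scheme we know of, due to Feng and Jin [5], takes time $\tilde O(n^{1.5}\varepsilon^{-2})$. Polynomial-time schemes for chains follow from work on counting short paths [6]. Min-plus convolution is known to govern related *optimization* problems, such as Knapsack and Tree Sparsity [7, 8].

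We replace each convolution in DP by a stratified sample. The resulting algorithm is near-quadratic for all models of bounded treewidth and domain size. For one threshold, it is near-linear for #Knapsack, and for chains whose couplings are at most a constant multiple of the excess energy $(t-E_0)/n$. Once that constant is allowed to be of order $\log n$, beating quadratic time by a polynomial factor is equivalent to doing so for min-plus convolution.

The obstacle to linear time is that $n$ sampling errors accumulate, which seems to require about $n$ samples per message. We avoid this by keeping the Sum-Product part of every message exact. The error at a message is then bounded by the information that the event "energy at most $t$" carries about it. By the chain rule, these amounts sum over disjoint messages to a single relative entropy $D$, which is $O(\log n)$ in our near-linear cases. The running time is polynomial in $D$, while ordinary importance sampling typically needs about $e^D$ samples [9].

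Several ingredients are known. Balanced merging of approximate distributions appears in [4, 5], stratified sampling in [10], and exponential tilting before convolution in [11]. Unbiased merging of samples along a tree underlies divide-and-conquer Monte Carlo [12, 13]. Our use of the chain rule resembles the entropic proof of Chang's inequality [14].

## 2 Problem definition and setup

A model has variables with at most $q$ values each and a real energy
$$H(x)=\sum_{\alpha=1}^n H_\alpha(x_\alpha).$$
Every variable occurs in some factor. We use the physical sign, opposite to that of [1]: for $\beta\ge0$, let $p_\beta(x)=e^{-\beta H(x)}/Z(\beta)$. The *cumulative density of states* is
$$C(t)=|\{x:H(x)\le t\}|.$$
The count at one exact energy cannot be approximated efficiently unless Subset Sum is easy, so $C$ is the natural target. Let $E_0=\min_x H(x)$. Max-Product with counting of ties gives $C(t)$ for $t\le E_0$, so for a single threshold we assume $t>E_0$.

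Throughout, $0<\varepsilon\le1/2$, and $q$ and the treewidth are constants. The notation $\tilde O$ hides polylogarithmic factors. Time counts real arithmetic operations, including exponentials, logarithms, rounding and uniform random draws. Section 4.3 explains why short floating-point numbers suffice.

A graph of bounded treewidth has a binary tree decomposition of bounded width and logarithmic depth, computable in linear time [15]. Attach each factor below a bag containing its variables, using a balanced binary tree at each bag. After pruning, we obtain a full binary tree of height $k=O(\log n)$ whose leaves are the factors. We call it the *hierarchy*.

For a node $v$, let $m_v$ be the number of factors below it and $H_v$ their sum. Its *boundary* $\partial v$ consists of the variables occurring both in these factors and elsewhere. Its other variables are *interior*. Boundaries and factor scopes lie in bags, so their sizes are at most a constant $w$. Nodes of equal height have disjoint factor sets, so their sizes $m_v$ sum to at most $n$.

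## 3 Stratified Density Propagation

### 3.1 Update equations

Fix $\beta\ge0$. For an assignment $a$ of $\partial v$, let $Z_{v,a}$ be the sum of $e^{-\beta H_v}$ over the interior variables. Let $P_{v,a}$ be the law of $H_v$ under $p_\beta(\cdot\mid a)$. If $v$ has children $v',v''$, put $S_v=\partial v'\cup\partial v''$. Then
$$Z_{v,a}=\sum_s Z_{v',s}Z_{v'',s},\qquad
P_{v,a}=\sum_s\frac{Z_{v',s}Z_{v'',s}}{Z_{v,a}}\;P_{v',s}*P_{v'',s},\tag{1}$$
where $s$ ranges over assignments of $S_v$ extending $a$. The first equation is Sum-Product, and the second is a tilted, normalized form of DP. Define
$$U(\beta)=Z(\beta)e^{\beta t},\qquad f(E)=e^{\beta(E-t)}1_{\{E\le t\}}\in[0,1].$$
Then $C(t)=U(\beta)P_{\rm root}(f)$. In particular, $U(\beta)$ is the Chernoff bound on $C(t)$.

### 3.2 Sampled convolution

Let $P$ be a finitely supported law with extreme atoms $E_{\min},E_{\max}$, and let $g\ge1$ be an integer. Undo the tilt by setting
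$$F(E)=\sum_{E'\le E}e^{\beta E'}P(E'),\qquad E(u)=\min\{E:F(E)\ge u\}.$$
Write $F_{\min}=F(E_{\min})$ and $F_{\max}=F(E_{\max})$. If $u\in(0,F_{\max}]$ has density $e^{-\beta E(u)}$, then $E(u)$ has law $P$.

Cut $(0,F_{\max}]$ into *slices* at three kinds of points:

- the points $jF_{\min}/g$ for $1\le j\le g$;
- the points $(1+1/g)^jF_{\min}$ for $j\ge1$;
- the points where $\lfloor\beta(E(u)-E_{\min})\rfloor$ changes.

On each slice $I$, the function $\beta E(u)$ varies by at most 1, and
$$|I|\le F(E(u))/g\qquad\text{for all }u\in I.\tag{2}$$
The number of slices is
$$O\big(g+g\ln(F_{\max}/F_{\min})+\beta(E_{\max}-E_{\min})\big).\tag{3}$$

Given two laws $P',P''$, let $\mu$ be the product law of their coordinates $y=(u',u'')$, and write $E(y)=E'(u')+E''(u'')$. A *cell* is a product of two slices. Independently for every cell $c$, draw one point $Y_c\sim\mu(\cdot\mid c)$, and put
$$\hat\mu=\sum_c\mu(c)\,\delta_{Y_c}.$$
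This is a probability measure with mean $\mu$. The *sampled convolution* is the law of $E(y)$ under $\hat\mu$. With sorted atoms and prefix sums, it takes time near-linear in the number of input atoms and cells.

Call $\varphi$ *admissible* if $\mu(\varphi)=1$ and $\varphi(y)=e^{\beta E(y)}h(E(y))$ for some nonincreasing $h\ge0$.

**Lemma 1.** *For admissible $\varphi$,*
$$\operatorname{Var}\hat\mu(\varphi)\le 30\,g^{-2}\,\mu(\varphi\ln\varphi).\tag{4}$$
*If $\beta=0$, then also*
$$\operatorname{Var}\hat\mu(\varphi)\le g^{-3}.\tag{5}$$

*Proof.* Let $y=(u',u'')$ lie in a cell $c$ of area $|c|$. Monotonicity of $h$ and (2) give
$$1=\iint h(E(\cdot))\ \ge\ h(E(y))\,F'(E'(u'))\,F''(E''(u''))\ \ge\ g^2|c|\,h(E(y)).\tag{6}$$
Since $\mu(c)\le|c|\,e^{2-\beta E(y)}$, we get $\mu(c)\varphi(y)\le e^2/g^2$. The constant function 1 is also admissible, so $\mu(c)(1+\varphi(y))\le2e^2/g^2$. Therefore
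$$\operatorname{Var}\hat\mu(\varphi)\le\sum_c\mu(c)\int_c(\varphi-1)^2d\mu
\le\frac{2e^2}{g^2}\int\frac{(\varphi-1)^2}{1+\varphi}\,d\mu.$$
Now (4) follows from $4e^2<30$ and
$$\frac{(z-1)^2}{1+z}\le2(\sqrt z-1)^2\le2(z\ln z-z+1).$$

For $\beta=0$, $\mu$ is area on the unit square. The function $\varphi$ is a convex combination of functions $1_S/|S|$ with $S=\{y:E(y)\le z\}$. By convexity of the variance, it suffices to treat one of these.

Only cells meeting both $S$ and its complement contribute variance, and by (6) each has area at most $|S|/g^2$. Put $r=1+1/g$. Two points of a slice either differ by a factor at most $r$, or both have the lowest energy. Hence every point $y$ of a contributing cell satisfies $y/r\in S$ and $ry\notin S$. These cells thus lie in $rS\setminus r^{-1}S$, which has area $(r^2-r^{-2})|S|\le4|S|/g$. Each contributes at most $|c|^2/4$, so $\operatorname{Var}\hat\mu(S)\le|S|^2/g^3$. $\square$

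### 3.3 The algorithm and its worst-case complexity

To *clip* a law $P$ at level $\tau<1/2$, let $E_-$ be the least atom with $P(E\le E_-)\ge\tau$, and $E_+$ the greatest with $P(E\ge E_+)\ge\tau$. Move the mass outside $[E_-,E_+]$ to the nearer endpoint. This changes $P$ by at most $2\tau$ in total variation, and leaves probability at least $\tau$ on the lowest atom.

---

**Algorithm 1** Stratified Density Propagation.

1. Compute all $Z_{v,a}$, and set $\hat P_{v,a}=P_{v,a}$ at the leaves.
2. In round $\ell=1,\dots,k$, for every node $v$ of height $\ell$:
   - if clipping is enabled, clip its children's messages at level $\tau_\ell$;
   - compute each $\hat P_{v,a}$ by (1), using independent sampled convolutions with parameter $g_v$.
3. Return $\hat C(t)=U(\beta)\hat P_{\rm root}(f)$.

---

At any moment, let $V$ be the value of $\hat P_{\rm root}(f)$ that would result if all remaining steps were exact. Initially $V=C(t)/U(\beta)$.

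The mixture weights in (1) are conditional probabilities under $p_\beta$, so $V$ has the following description. Draw $x\sim p_\beta$. At each finished node whose parent is unfinished, independently draw an energy from its current message, with boundary values read from $x$. Then $V$ is the expectation of $f$ at the sum of these energies.

Consider the sampling step at $v$, and let $s$ be the restriction of $x$ to $S_v$. Given $s$, the children's coordinates have a product law $\mu_s$ and are independent of the sum $\Sigma$ of the other energies. Moreover, $\mathbb E[f(E+\Sigma)\mid s]$ is $e^{\beta E}$ times a nonincreasing function of $E$. So, if $V>0$, the step multiplies $V$ by
$$\rho=\sum_s\pi_s\,\hat\mu_s(\varphi_s),\tag{7}$$
where $\pi_s$ is the fraction of $V$ contributed by $s$ and $\varphi_s$ is admissible. Given the past,
$$\mathbb E\rho=1,\qquad\operatorname{Var}\rho\le\sum_s\pi_s\operatorname{Var}\hat\mu_s(\varphi_s).\tag{8}$$
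If $V=0$, sampling leaves it at zero.

**Theorem 1.** *For fixed treewidth and domain size and arbitrary real energies, one can compute in time $\tilde O(n^2\varepsilon^{-4/3})$ a step function that, with probability at least $3/4$, is within a factor $1\pm\varepsilon$ of $C(t)$ for all $t$.*

*Proof.* Use $\beta=0$, no clipping, and $g_v=\lceil(16nk/(m_v\varepsilon^2))^{1/3}\rceil$. The messages do not depend on $t$. For each $t\ge E_0$, (5) and (8) give
$$\frac{\operatorname{Var}\hat C(t)}{C(t)^2}\le\prod_v(1+g_v^{-3})-1\le e^{\varepsilon^2/16}-1\le\varepsilon^2/8.$$
The estimate is unbiased, so it is accurate with probability at least $7/8$.

In a sampled convolution, the lowest atom has probability at least the product of the probabilities of the two lowest input atoms. The mixture weights are at least $q^{-2w}$. By induction, the lowest atom at $v$ has probability at least $q^{-O(m_v)}$. By (3), node $v$ therefore costs
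$$\tilde O(g_v^2m_v^2)=\tilde O(n^{2/3}m_v^{4/3}\varepsilon^{-4/3}).\tag{9}$$
Summing over the nodes gives the stated time.

Finally, take the pointwise median of $O(\log(n/\varepsilon))$ runs. Group the attained energies by $\lfloor\log_{1+\varepsilon}C(E)\rfloor$. A union bound makes the median accurate at the least and greatest energy of each of the $O(n/\varepsilon)$ groups. Both $C$ and the median are nondecreasing, vanish below $E_0$, and jump only at attained energies. The relative error is thus $O(\varepsilon)$ everywhere, and we rescale $\varepsilon$. $\square$

## 4 Near-linear time using relative entropy

### 4.1 Bounding the accumulated error

We now use the same $g$ at all nodes. The next bound does not depend on how many messages are sampled in a round.

**Lemma 2.** *Condition on the state just before the sampling steps of a round, with clipping already done and value $V>0$. If $V'$ is the value after these steps, then*
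$$\mathbb E\,|V'/V-1|\le\frac{\sqrt{60\ln(1/V)}}{g}.$$

*Proof.* Number the nodes of the round $1,\dots,N$. In the experiment describing $V$, let $y_j$ be the pair of coordinates at the children of node $j$. Let $\omega$ comprise $x$ and all the other energies. Given $\omega$, the $y_j$ are independent with laws $\mu_{j,s_j}$, where $s_j$ is read from $x$.

Let $\mathsf P$ be the joint law of $(\omega,y)$, and put $\nu=f\,\mathsf P/V$, with $f$ evaluated at the total energy. Since $f\le1$, we have $\mathrm{KL}(\nu\,\|\,\mathsf P)\le\ln(1/V)$. Define
$$K_j(\omega,y_{<j})=\mathrm{KL}\big(\nu(y_j\in\cdot\mid\omega,y_{<j})\,\big\|\,\mu_{j,s_j}\big).$$
The chain rule gives
$$\sum_j\nu(K_j)\le\ln(1/V).\tag{10}$$

Let $\nu_j$ be the random measure obtained from $f\,\mathsf P/V$ by replacing $\mu_{i,s}$ with $\hat\mu_{i,s}$ for all $i\le j$ and all $s$. The samples are independent and unbiased, so $\mathbb E\nu_j=\nu$. The total masses $L_j$ of these measures form a martingale with $L_0=1$ and $L_N=V'/V$.

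Consider (7) at node $j$. Under $\nu_{j-1}/L_{j-1}$, the variable $s_j$ has law $\pi$, and given $s_j=s$ the variable $y_j$ has law $\varphi_s\mu_{j,s}$. The law of $y_j$ given $(\omega,y_{<j})$ is the same under $\nu_{j-1}$ as under $\nu$, because the laws at nodes $j,\dots,N$ have not been replaced. Each $\varphi_s\mu_{j,s}$ is a mixture of these conditional laws. Convexity of relative entropy yields
$$L_{j-1}\sum_s\pi_s\,\mu_{j,s}(\varphi_s\ln\varphi_s)\le\nu_{j-1}(K_j).$$
We also have $\mathbb E[\rho\ln\rho]\le\mathbb E[\rho(\rho-1)]=\operatorname{Var}\rho$. Together with (4) and (8), this gives
$$\mathbb E[L_j\ln L_j]-\mathbb E[L_{j-1}\ln L_{j-1}]
\le\frac{30}{g^2}\,\mathbb E\,\nu_{j-1}(K_j)=\frac{30}{g^2}\,\nu(K_j).$$
Sum over $j$ and use (10). Pinsker's inequality, $\mathbb E|L_N-1|\le\sqrt{2\,\mathbb E[L_N\ln L_N]}$, finishes the proof. $\square$

**Proposition 1.** *Suppose $D\ge1$ and $U(\beta)\le e^DC(t)$. Put*
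$$\Lambda=100q^wn^2,\qquad\tau_\ell=\varepsilon e^{-D}\Lambda^{\ell-k-1}\quad(0\le\ell\le k),\qquad g=\lceil1000k^2\sqrt D/\varepsilon\rceil.$$
*Suppose that under each exact message $P_{v,a}$, the quantity $\beta E$ lies in some interval of length $R_v$ with probability at least $1-\tau_0$. Then, with probability at least $4/5$, Algorithm 1 with clipping returns a $1\pm\varepsilon$ approximation of $C(t)$ in time*
$$\tilde O\Big(D\varepsilon^{-2}\sum_v(R_v+D)^2\Big).$$

*Proof. Accuracy.* Suppose the current value satisfies $V\ge e^{-D}/2$. Clipping in round $\ell$ changes $V$ by at most $2n\tau_\ell\le\varepsilon V/(8k)$, because $0\le f\le1$. Since $\ln(1/V)\le2D$, Lemma 2 and Markov's inequality show that the sampling steps of a round multiply $V$ by $1\pm\varepsilon/(8k)$, except with probability $1/(10k)$. A product of at most $2k$ such factors lies in $1\pm\varepsilon$, which also maintains $V\ge e^{-D}/2$. The total failure probability is at most $1/10$.

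*Time.* Sibling messages are independent, sampling is unbiased, and total variation is subadditive under convolution. By induction, the *mean* of a message at height $\ell$ is within total variation $4m_v\tau_\ell$ of the exact message, since fewer than $2m_v$ nodes below it have been clipped.

A message about to be clipped in round $\ell$ therefore has expected mass at most $5n\tau_{\ell-1}$ outside its interval. This mass is less than $\tau_\ell$ except with probability $5n/\Lambda$. There are at most $2nq^w$ messages, so with probability at least $9/10$ every clipped message is supported in its interval.

On this event, $F_{\max}/F_{\min}\le e^{R_v}/\tau_0$ for each clipped message at $v$. By (3), it has $O(g(R_v+\ln(1/\tau_0)))=\tilde O(g(R_v+D))$ slices. The number of cells in a convolution is at most the sum of the squares of the two slice counts. Summing over the nodes gives the claim. $\square$

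### 4.2 Trees with bounded couplings

Consider a pairwise model on a forest of fixed maximum degree $d$,
$$H(x)=\sum_iH_i(x_i)+\sum_{ij}H_{ij}(x_i,x_j),\qquad\max H_{ij}-\min H_{ij}\le J.$$
There is one arbitrary unary factor for each variable. Define
$$\gamma=\frac{nJ}{t-E_0},\qquad b=\gamma(3+\ln q),\qquad\theta=1-e^{-b},\qquad\chi=\max_i\sum_j\theta^{\operatorname{dist}(i,j)}.$$
The last sum runs over the component of $i$, with $0^0=1$.

**Theorem 2.** *For such a model and a given $t>E_0$, one can approximate $C(t)$ within a factor $1\pm\varepsilon$, with probability at least $3/4$, in time $\tilde O(e^{O(\gamma)}\chi\,n\,\varepsilon^{-2})$.*

*Proof.* Choose $\beta$ to minimize $U$ over the grid $j/(t-E_0)$, $0\le j\le\lceil n\ln q\rceil+2$. Since $\ln U$ is convex, this takes $O(\log n)$ Sum-Product passes. Throughout the range of the grid, $\beta J\le b$.

For $\lambda>0$, call a value $z$ of variable $i$ *rare* if $\beta(H_i(z)-\min H_i)>\lambda+db$. Given all other variables, a rare value has probability at most $e^{-\lambda}$. Changing one variable between two non-rare values changes $\beta H$ by at most $K=\lambda+2db$. We use these facts to bound $D$ and $R_v$.

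*The Chernoff gap.* If $p_0(H\le t)\ge1/2$, then $U(0)\le2C(t)$ and we may take $D=1$. Otherwise, note that at the largest grid point
$$p_\beta(H>t)\le q^ne^{-\beta(t-E_0)}<1/2.$$
Hence some $\beta_*>0$ in the range of the grid has $p_{\beta_*}(H\le t)=1/2$.

We splice two configurations, in the manner of canonical path arguments [16]. List the components of the forest one after another. Within each, list a centroid first and then, recursively, the components left by its removal. Every prefix of this order is joined to the other variables by at most $\kappa=d(1+\log_2n)$ edges.

Draw $X,Y$ independently from $p_{\beta_*}$. Let $X^j$ agree with $Y$ on the first $j$ variables and with $X$ on the rest. Exchanging these prefixes is a bijection on pairs, and changes their total energy by at most $2\kappa J$. Thus the law of $X^j$ is at most $e^{2\kappa b}p_{\beta_*}$.

Define rarity at $\beta_*$ with $\lambda=\ln(16qn)$. With probability at least $1/4-1/8$, we have $H(X)\le t<H(Y)$ and neither configuration contains a rare value. On this event, one of at most $n$ configurations $X^j$ has energy in $[t-K/\beta_*,t]$. It follows that
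$$\frac{C(t)}{U(\beta_*)}\ge e^{-K}\,p_{\beta_*}\big(t-K/\beta_*\le H\le t\big)\ge\frac{e^{-K-2\kappa b}}{8n}.$$
Since $U(\beta)=e^{\beta(t-E_0)}\sum_xe^{-\beta(H(x)-E_0)}$, rounding $\beta_*$ up to the grid multiplies $U$ by at most $e$. So the chosen $\beta$ admits an explicit bound $D=O((1+\gamma)\log n)$.

*The widths of the messages.* Work at the chosen $\beta$, now with $\lambda=\ln((qn+2)/\tau_0)$. Fix $v$ and its boundary values. Its at most $m_v$ interior variables form a pairwise model on a forest.

Root each component. The transition probability from a parent value $z$ to a child value $z'$ is proportional to $e^{-\beta H_{ij}(z,z')}\psi(z')$, for a probability vector $\psi$ independent of $z$. It is therefore at least $e^{-b}\psi(z')$. Any two rows of the transition matrix can thus be coupled to disagree with probability at most $\theta$.

Let $\tilde H_v$ be $H_v$ with each interior unary term capped at the rarity cutoff. Then $\tilde H_v=H_v$ except with probability $qne^{-\lambda}$, and changing any one variable changes $\beta\tilde H_v$ by at most $K$.

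Reveal the variables from the roots downward, as in the usual martingale argument for Markov trees [17]. By the coupling, the increment of the Doob martingale of $\beta\tilde H_v$ at variable $i$ is at most $K\chi_i$ in absolute value. Here $\chi_i$ sums $\theta^{\operatorname{dist}(i,j)}$ over the descendants $j$ of $i$, including $i$. We have $\chi_i\le\chi$ and $\sum_i\chi_i\le m_v/(1-\theta)=m_ve^b$. Azuma's inequality gives
$$\Pr\Big(|\beta\tilde H_v-\mathbb E\beta\tilde H_v|>K\sqrt{2\lambda\chi m_ve^b}\Big)\le2e^{-\lambda}.$$
So Proposition 1 applies with $R_v^2=8K^2\lambda\chi m_ve^b$. Since $\sum_vm_v=O(n\log n)$, its time bound is the one claimed. We stop any run that exceeds this bound. $\square$

**Corollary 1.** *For one threshold, a $1\pm\varepsilon$ approximation can be computed with probability at least $3/4$ in the following times.*

1. *For #Knapsack with $n$ items and arbitrary weights and capacity: $\tilde O(n\varepsilon^{-2})$.*
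2. *For chains: $\tilde O(e^{O(\gamma)}n\varepsilon^{-2})$.*
3. *For forests of fixed maximum degree with $\gamma$ bounded: $\tilde O(n^{2-\delta}\varepsilon^{-2})$, where $\delta>0$ depends on $q$, $d$ and the bound on $\gamma$.*

*Proof.* Without edges, $\gamma=0$ and $\chi=1$. On a chain, $\chi\le2e^b$. In general, take $d\ge2$ and split the sum defining $\chi$ at distance $r=\lfloor\frac12\log_dn\rfloor$. This gives $\chi\le2\sqrt n+n\theta^r=O(n^{1-\delta})$. $\square$

### 4.3 Numerical precision

Every stored energy is a sum of at most $n$ input values and is kept exactly. The other quantities can be rounded. In Theorem 1, a relative error $\zeta$ in the distribution functions at one node changes $V$ by a factor $1\pm\zeta$. In Proposition 1, a rounding error of $\tau_0/\mathrm{poly}(n)$ in total variation is absorbed in the same way as clipping. Moving the cut points by a small fraction of their spacing affects only the constants in Lemma 1. Finite-precision draws can be coupled to the exact ones with high probability. Mantissas of $\mathrm{polylog}(n/\varepsilon)$ bits, plus $O(D)$ bits in Proposition 1, therefore suffice.

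## 5 Equivalence with min-plus convolution

The min-plus convolution of integer sequences $A,A'$ of length $n$ is the sequence $\min_{i+j=l}(A_i+A'_j)$. In this section all inputs are integers, $\tilde O$ also hides factors polynomial in their bit length, and algorithms may be randomized with bounded error.

**Theorem 3.** *There is an absolute constant $c_0$ such that the following statements are equivalent.*

*(a) For some $\delta>0$, min-plus convolution can be computed in time $\tilde O(n^{2-\delta})$.*

*(b) For some $\delta>0$, $C(t)$ can be approximated within $1\pm\varepsilon$ in time $\tilde O(n^{2-\delta}\varepsilon^{-4})$, for every fixed treewidth and domain size.*

*(c) For some $\delta>0$, $C(t)$ can be approximated within $1\pm\frac12$ in time $\tilde O(n^{2-\delta})$ on three-state chains with $\gamma\le c_0\log n$.*

Clearly (b) implies (c). We prove the other two implications below. For comparison, at fixed $\varepsilon$, Corollary 1 gives time $n^{1+o(1)}$ on chains with $\gamma=o(\log n)$.

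### 5.1 Upper bound

*Proof that (a) implies (b).* We may assume $\delta\le1$. Put $B=n^{3\delta/16}$, and call a node *large* if $m_v>n/B$. There are at most $kB$ large nodes.

Process all other nodes as in Theorem 1. By (9), this costs $\tilde O(n^2B^{-1/3}\varepsilon^{-4/3})$. With probability at least $7/8$, it changes $V$ by a factor $1\pm\varepsilon$.

At large nodes, represent messages by their distribution functions. Pointwise error factors multiply under convolution and do not grow under mixing. It therefore suffices to compute each convolution within a factor $e^{\pm O(\eta)}$, where $\eta=\varepsilon/(kB)$.

Round the two distribution functions $F,F'$ up to integer powers of $e^\eta$. Their positive values are at least $q^{-O(n)}$, so each then has $O(n/\eta)$ jumps. Let $F$ have jumps of size $p_i$ at points $z_i$. We need
$$T(z)=\sum_ip_iF'(z-z_i).$$

We turn this sum into a maximum by the standard exponential estimator [18]. For independent unit exponentials $\xi_i$ and each fixed $z$, the variable
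$$Y(z)=\max_i\frac{p_i}{\xi_i}F'(z-z_i)$$
is distributed as $T(z)$ divided by a unit exponential. Take the median of $\tilde O(\eta^{-2})$ independent copies and multiply it by $\ln2$. By Hoeffding's inequality and a union bound over the $O(n^2/\eta^2)$ possible jump points, the result is within $e^{\pm\eta}$ of $T$ everywhere, with high probability.

To compute one copy of $Y$, round each $p_i/\xi_i$ to a power of $e^\eta$. With high probability, all exponents lie in a range of length $\tilde O(n/\eta)$. Let $A_j$ be the least $z_i$ with exponent $j$, or a sufficiently large number if there is none. Let $A'_j$ be the least $z$ with $F'(z)\ge e^{j\eta}$. Up to a factor $e^\eta$, we have $Y(z)=e^{l\eta}$ for the largest $l$ such that
$$\min_{i+j=l}(A_i+A'_j)\le z,$$
and $Y(z)=0$ if there is no such $l$. One min-plus convolution thus gives all of $Y$.

The large nodes cost $\tilde O(B\eta^{-2}(n/\eta)^{2-\delta})\le\tilde O(B^5n^{2-\delta}\varepsilon^{-4})$. After rescaling $\varepsilon$, the total time is $\tilde O(n^{2-\delta/16}\varepsilon^{-4})$. $\square$

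### 5.2 Lower bound

*Proof that (c) implies (a).* Consider integer sequences $a^1,a^2,a^3$, indexed by $0,\dots,m$, with entries of absolute value at most $W$, where $W\ge1$. A *witness* is a triple with $i+j+l=m$ and $a^1_i+a^2_j+a^3_l<0$. Up to negation and reversal of the sequences, deciding whether a witness exists is the MaxConv UpperBound problem. Cygan et al. [7] show that a truly subquadratic algorithm for it gives one for min-plus convolution.

Choose $G=\Theta(\log m)$ such that $2^G\ge16Q^6$, where $Q=3mG+1$. Put $M=10mW$. Build a chain of three segments, each consisting of $m$ blocks of $G$ variables. The values are $0,1,*$, and we call $0$ and $1$ *bits*. The nonzero energies are as follows.

- If the last variable of block $i$ in segment $r$ is a bit, the block is *paid* and contributes $M+a^r_i-a^r_{i-1}$.
- A $*$ followed by a bit within a segment is a *violation*. So is a bit followed by $*$ within a block. Each violation contributes $J=10M$.

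Set $t=mM-1-a^1_0-a^2_0-a^3_0$. Then $E_0=0$, $n\le6mG$ and $t\ge mM/2$, so $\gamma\le120G=O(\log n)$.

A configuration with $p$ paid blocks and $z$ violations has energy at least $(p+10z)M-6mW$. If it is counted by $C(t)$, then $p+10z\le m$.

First suppose $z=0$ and $p=m$. The bits then fill prefixes of $i,j,l$ whole blocks in the three segments, with $i+j+l=m$. Each such triple accounts for $2^{Gm}$ configurations. They have energy at most $t$ exactly when the triple is a witness.

We now bound all other counted configurations. A block containing a bit is paid or contains a violation, so there are at most $G(p+z)$ bits. Their positions form at most $z+3$ runs, which can be chosen in at most $Q^{2z+6}$ ways. The other configurations therefore number at most
$$Q^6\,2^{G(m-1)}+\sum_{z\ge1}Q^{2z+6}\,2^{G(m-9z)}\le2^{Gm}/8.$$

Thus $C(t)\ge2^{Gm}$ if a witness exists, and $C(t)\le2^{Gm}/8$ otherwise. A $1\pm\frac12$ approximation distinguishes these cases, and $n=O(m\log m)$. $\square$

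## 6 Conclusions

For fixed treewidth and domain size, sampling the convolutions of Density Propagation approximates the whole cumulative density of states in near-quadratic time. For integer energies, improving this exponent, even for one threshold, is equivalent to computing min-plus convolution in truly subquadratic time. For #Knapsack, and for chains with bounded $\gamma$, one threshold costs only a factor $\tilde O(\varepsilon^{-2})$ more than Sum-Product.

We have not optimized the logarithmic factors or tested the algorithm empirically. It remains open whether near-linear time is possible on all bounded-degree trees with bounded $\gamma$, and whether the near-linear cases can be solved for all thresholds at once or deterministically.

## References

[1] S. Ermon, C. Gomes, A. Sabharwal, and B. Selman. Density propagation and improved bounds on the partition function. In *NIPS*, 2012.

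[2] M. Dyer. Approximate counting by dynamic programming. In *STOC*, 2003.

[3] P. Gopalan, A. Klivans, R. Meka, D. Štefankovič, S. Vempala, and E. Vigoda. An FPTAS for #Knapsack and related counting problems. In *FOCS*, 2011.

[4] P. Gawrychowski, L. Markin, and O. Weimann. A faster FPTAS for #Knapsack. In *ICALP*, 2018.

[5] W. Feng and C. Jin. Approximately counting knapsack solutions in subquadratic time. In *SODA*, 2025.

[6] M. Mihalák, R. Šrámek, and P. Widmayer. Approximately counting approximately-shortest paths in directed acyclic graphs. *Theory of Computing Systems*, 58, 2016.

[7] M. Cygan, M. Mucha, K. Węgrzycki, and M. Włodarczyk. On problems equivalent to (min,+)-convolution. *ACM Transactions on Algorithms*, 15, 2019.

[8] M. Mucha, K. Węgrzycki, and M. Włodarczyk. A subquadratic approximation scheme for Partition. In *SODA*, 2019.

[9] S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Annals of Applied Probability*, 28, 2018.

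[10] S. Haber. A modified Monte-Carlo quadrature. *Mathematics of Computation*, 20, 1966.

[11] U. Keich. sFFT: a faster accurate computation of the p-value of the entropy score. *Journal of Computational Biology*, 12, 2005.

[12] F. Lindsten, A. Johansen, C. Naesseth, B. Kirkpatrick, T. Schön, J. Aston, and A. Bouchard-Côté. Divide-and-conquer with sequential Monte Carlo. *Journal of Computational and Graphical Statistics*, 26, 2017.

[13] J. Kuntz, F. Crucinio, and A. Johansen. Product-form estimators: exploiting independence to scale up Monte Carlo. *Statistics and Computing*, 32, 2022.

[14] R. Impagliazzo, C. Moore, and A. Russell. An entropic proof of Chang's inequality. *SIAM Journal on Discrete Mathematics*, 28, 2014.

[15] H. Bodlaender and T. Hagerup. Parallel algorithms with optimal speedup for bounded treewidth. *SIAM Journal on Computing*, 27, 1998.

[16] M. Jerrum and A. Sinclair. Approximating the permanent. *SIAM Journal on Computing*, 18, 1989.

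[17] A. Kontorovich. Obtaining measure concentration from Markov contraction. *Markov Processes and Related Fields*, 18, 2012.

[18] E. Cohen. Size-estimation framework with applications to transitive closure and reachability. *Journal of Computer and System Sciences*, 55, 1997.
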